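# Minimax Regret of Networked Bandits with Disjoint Linear Payoffs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a networked bandit, selecting one of $K$ arms earns the payoffs of its whole neighborhood, and each arm has its own $d$-dimensional linear payoff function. Fang and Tao bounded the regret over $T$ rounds by $O(Kd\sqrt T\log T)$. We determine the optimal rate when the contexts and the network may depend on the past. Suppose that neighborhoods have at most $m$ arms and that the noise covariance is at most $\kappa I$, where $\kappa=1$ covers independent noise and $\kappa=m$ covers arbitrary dependence. For polynomially long horizons, the minimax regret is

$$\min\left\{d\sqrt{mK},\ \kappa^{1/4}K^{3/4}\sqrt d\right\}\sqrt{T\log T}$$

up to a factor $O(\sqrt{\log K})$. This factor is $O((\log K)^{1/4})$ when $d\ge\log K$. The upper bounds are attained in polynomial time and improve on the bounds that follow from earlier work by as much as $K^{1/4}$, up to logarithms. The lower bound already holds on a static network.

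## Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

## General Terms

Algorithms, Theory

## Keywords

Networked bandits; minimax regret; adaptive contexts; semi-bandit feedback

## 1. INTRODUCTION

In a multi-armed bandit problem, a learner repeatedly selects an arm and sees only the payoff that this choice produces. It must try uncertain arms often enough to learn about them, while earning nearly as much as a learner who knows the payoffs. In recommendation and advertising, each decision also comes with a context, and the expected payoff is commonly modeled as linear in that context.

On a social network, one decision produces several payoffs, since a message sent to a user also reaches that user's contacts. Fang and Tao [6] modeled this as a *networked bandit*. Their main theorem bounds the regret of an optimistic algorithm by $O(Kd\sqrt T\log T)$. It comes with no lower bound, and it does not show how regret depends on the size of the neighborhoods or on the correlation between users' responses.

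The main difficulty is that contexts may react to earlier payoffs. They can then point in exactly the directions in which the learner's estimates are wrong. Confidence sets guard against this in every round, and we show that doing so is optimal only for sparse networks and low dimensions.

This paper makes three contributions. First, we give a polynomial-time algorithm whose regret has leading term $O((\kappa K\log K)^{1/4}\sqrt{KdT\log T})$ (Theorem 3). Second, we prove a lower bound that, combined with our upper bounds, fixes the dependence on $K,d,m,\kappa$ and $T$ up to a power of $\log K$ (Theorems 4 and 5). Third, we show that under independent noise all regular networks in a wide range of degrees are essentially equally hard (Corollary 1).

## 2. RELATED WORK

For linear bandits with one shared parameter and contexts fixed in advance, Chu et al. [3] obtained regret $\tilde O(\sqrt{dT})$. Li et al. [11] showed that a factor $\sqrt{\log T}$ is necessary. For contexts that depend on the past, Abbasi-Yadkori et al. [1] proved $O(d\sqrt T\log T)$, Zhang [16] proved $O(d\sqrt{T\log T})$, and Foster and Rakhlin [8] proved $\tilde O(\sqrt{KdT})$.

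The closest work is that of Jin [9], who established the rate $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$. Jin's algorithm aggregates exponentially many schedules for "repairing" a ridge estimate. Jin's lower bound hides one context that is correlated with the posterior error among Gaussian decoys. We build on both ideas.

Receiving several payoffs per round is known as semi-bandit feedback. Qin et al. [13] and Takemura et al. [15] analyzed optimistic algorithms for linear semi-bandits. Applied arm by arm, this type of analysis gives $\tilde O(d\sqrt{mKT})$ in the networked model. Qin and Zhang [12] reduced contextual semi-bandits to online regression. With one regressor per arm and bounded payoffs, their theorem gives $\tilde O(K\sqrt{dT})$. Degenne and Perchet [4] interpolated between independent and correlated arms in the setting without contexts.

Table 1 compares the resulting bounds. For example, when $m=\sqrt K$ and $d\ge\sqrt K$, none of the earlier bounds is below $K\sqrt{dT}$. Ours is $K^{7/8}\sqrt{dT}$ for arbitrary noise and $K^{3/4}\sqrt{dT}$ for independent noise.

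| Approach | Regret, ignoring logarithms |
|---|---|
| Fang and Tao [6] | $Kd\sqrt T$ |
| Optimism, arm by arm, as in [1, 15] | $d\sqrt{mKT}$ |
| Regression, arm by arm, in [12] | $K\sqrt{dT}$ |
| [9] in dimension $Kd$, applied to summed payoffs | at best $\sqrt{\kappa m}\,K^{3/4}\sqrt{dT}$ |
| **This paper, upper and lower bound** | $\min\{d\sqrt{mKT},\ \kappa^{1/4}K^{3/4}\sqrt{dT}\}$ |

Table 1: Bounds for networked bandits over long horizons.

We also borrow several tools: log-barrier exploration [7, 12], discounted least squares [14], second-order multiplicative updates [2], and the use of identical copies of an arm in lower bounds [10]. Our recursion for the repair vectors resembles the decorrelation weights of Deshpande et al. [5].

## 3. NETWORKED BANDITS

There are $K\ge2$ arms, and arm $i$ has an unknown parameter $w_i\in\mathbb R^d$ with $\|w_i\|\le1$. At round $t$ the environment reveals:

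- a nonempty set $\mathcal K_t\subseteq[K]$ of selectable arms;
- for each $a\in\mathcal K_t$, a neighborhood $N_t(a)\subseteq[K]$ that contains $a$ and has at most $m$ elements;
- contexts $x_{i,t}\in\mathbb R^d$ with $\|x_{i,t}\|\le1$.

All of these may depend on the parameters and on the past, as the confidence sets used in [6] allow. The learner selects $a_t\in\mathcal K_t$. For each $i\in S_t=N_t(a_t)$ it observes

$$y_{i,t}=\mu_{i,t}+\epsilon_{i,t},\qquad \mu_{i,t}=x_{i,t}^\top w_i .$$

Let $\mathcal F_t$ contain everything determined before $a_t$ is drawn, including the parameters, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$ and $a_t$, we assume

$$\mathbb E\,e^{u\epsilon_{i,t}}\le e^{u^2/2}\quad(u\in\mathbb R,\ i\in S_t),\qquad \operatorname{Cov}\big((\epsilon_{i,t})_{i\in S_t}\big)\preceq\kappa I, \tag{1}$$

where $\kappa\in\{1,\dots,m\}$. For $\kappa=m$ the second condition follows from the first, so this case is the noise model of [6].

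Let $\mu_t(a)=\sum_{i\in N_t(a)}\mu_{i,t}$, and let $a_t^*$ maximize $\mu_t$ over $\mathcal K_t$. The regret is

$$\mathcal R_T=\sum_{t=1}^T r_t,\qquad r_t=\mu_t(a_t^*)-\mu_t(a_t)\in[0,2m]. \tag{2}$$

Fang and Tao define regret against one fixed arm, although the optimism argument applies to the stronger benchmark (2). Our upper bounds hold for both definitions, and our lower bounds concern (2). The minimax regret $\mathcal R_T^*$ is the infimum over algorithms of the supremum of $\mathbb E\mathcal R_T$ over environments.

We assume $T\ge K/m$ and put

$$n=\frac{mT}{K},\qquad \alpha=\min\{d,\sqrt n\},\qquad D=\alpha\Big(1+\log\frac n{\alpha^2}\Big).$$

Then $1\le\alpha\le D\le2\sqrt n$. For $T\ge K^2d^4$ we have $\alpha=d$ and $D=\Theta(d\log T)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants. We drop the index $t$ when the round is clear.

## 4. ALGORITHM

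Each arm keeps a matrix $V_i$, initially $\alpha I$, and an estimate $\hat w_i$, initially $0$. When an arm with matrix $V$ is observed with context $x$ and payoff $y$, define

$$\sigma^2=x^\top V^{-1}x,\qquad \rho=\frac{\sigma^2}{8\alpha},\qquad V'=(1-\rho)(V+xx^\top)+\rho\alpha I,$$

$$\Gamma(z,y)=(1-\rho)(V')^{-1}(Vz+xy). \tag{3}$$

We replace $\hat w$ by $\Gamma(\hat w,y)$ and $V$ by $V'$. This is ridge regression with a small discount. Since $\alpha I\preceq V'\preceq V+xx^\top$, we always have $\sigma^2\le1/\alpha\le1$. At the start of round $t$, write $\sigma_{i,t}=\|x_{i,t}\|_{V_i^{-1}}$ and $\hat\mu_{i,t}=x_{i,t}^\top\hat w_i$.

**LEMMA 1.** *Fix $z\in\mathbb R^d$. Let $y=x^\top w+\epsilon$, where $\|w\|\le1$ and $\epsilon$ is sub-Gaussian as in (1). Put $e=x^\top(z-w)$, $\Phi=\|z-w\|_V^2$ and $\Phi'=\|\Gamma(z,y)-w\|_{V'}^2$. Then*

*(a) $\mathbb E\Phi'\le\Phi+\tfrac32\sigma^2-\tfrac12e^2$;*

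*(b) $\mathbb E\exp(\Phi'/2)\le(1-\sigma^2/2)\exp(\Phi/2)+2\sigma^2\exp(12\alpha)$;*

*(c) $\|\Gamma(z,0)\|_{V'}\le\|z\|_V$.*

PROOF. Let $V^+=V+xx^\top$ and $z^+=(V^+)^{-1}(Vz+xy)$. Then $z^+-w=z-w+(V^+)^{-1}x(\epsilon-e)$, so

$$\Phi^+:=\|z^+-w\|_{V^+}^2=\Phi+\frac{\sigma^2\epsilon^2+2e\epsilon-e^2}{1+\sigma^2}.$$

As a function of $u$, the quadratic $(1-\rho)\|u-z^+\|_{V^+}^2+\rho\alpha\|u\|^2$ equals $\|u-\Gamma(z,y)\|_{V'}^2$ plus a nonnegative constant. Hence

$$\Phi'\le(1-\rho)\Phi^++\sigma^2\|w\|^2/8 .$$

Taking expectations gives (a). Taking $w=0$ and $\epsilon=0$ gives (c).

For $0\le u<1/2$ and an independent standard normal $Z$,

$$\mathbb E\exp(u\epsilon^2+v\epsilon)=\mathbb E\exp\big((\sqrt{2u}Z+v)\epsilon\big)\le\frac{1}{\sqrt{1-2u}}\exp\frac{v^2}{2(1-2u)}.$$

With $u=\sigma^2/(2+2\sigma^2)$ and $v=e/(1+\sigma^2)$, this gives $\mathbb E\exp(\Phi^+/2)\le\sqrt{1+\sigma^2}\exp(\Phi/2)$. By Jensen's inequality,

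$$\mathbb E\exp(\Phi'/2)\le\exp(\Phi/2)\exp\Big(\sigma^2\Big(\frac34-\frac{\Phi}{16\alpha}\Big)\Big).$$

The last factor is at most $1-\sigma^2/2$ if $\Phi\ge24\alpha$, and at most $1+3\sigma^2/2$ otherwise. Both cases give (b). □

**LEMMA 2.** *On every trajectory, $\sum_t\sum_{i\in S_t}\sigma_{i,t}^2\le2KD$.*

PROOF. If $\alpha=\sqrt n$, the sum is at most $mT/\alpha=KD$. If $\alpha=d$, each observation increases $\log\det V$ by at least

$$\log(1+\sigma^2)+d\log(1-\rho)\ge(\log2-1/7)\sigma^2\ge\sigma^2/2.$$

For an arm observed $n_i$ times, bounding the determinant by the trace shows that the total increase is at most $d\log(1+n_i/d^2)$. Since $\sum_in_i\le Kn$, concavity gives the bound $2Kd\log(1+n/d^2)\le2KD$. □

**THEOREM 1.** *Let $\beta_\delta=24\alpha+2\log(5KD/\delta)$. With probability at least $1-\delta$, we have $|\hat\mu_{i,t}-\mu_{i,t}|\le\sqrt{\beta_\delta}\,\sigma_{i,t}$ for all $i$ and $t\le T$. Moreover, let*

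$$o_{i,t}=\big(|\hat\mu_{i,t}-\mu_{i,t}|-\sqrt\beta\,\sigma_{i,t}\big)_+ .$$

*Then $\mathbb E\sum_t\sum_{i\in S_t}o_{i,t}^2\le W$ for each of the pairs*

$$(\beta,W)=\big(24\alpha+2\log(K/m),\ 10mD\big),\qquad(\beta,W)=(0,\ 8KD). \tag{4}$$

PROOF. Let $\Phi_{i,t}=\|\hat w_i-w_i\|_{V_i}^2$ at the start of round $t$, so that $|\hat\mu_{i,t}-\mu_{i,t}|\le\sigma_{i,t}\sqrt{\Phi_{i,t}}$. Define

$$Y_t=\sum_ie^{\Phi_{i,t}/2}+\frac12\sum_{j<t}\sum_{i\in S_j}\sigma_{i,j}^2e^{\Phi_{i,j}/2}+2e^{12\alpha}\Big(2KD-\sum_{j<t}\sum_{i\in S_j}\sigma_{i,j}^2\Big).$$

All three terms are nonnegative by Lemma 2. By Lemma 1(b), $Y_t$ is a supermartingale, and $Y_1\le5KDe^{12\alpha}$. Ville's inequality gives the first claim.

The first pair in (4) follows from $\mathbb EY_{T+1}\le5KDe^{12\alpha}$ and $o^2\le\sigma^2(\Phi-\beta)_+\le\sigma^2e^{(\Phi-\beta)/2}$. For the second pair, summing Lemma 1(a) gives the bound $2(K\alpha+3KD)\le8KD$. □

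Both of our algorithms turn scores $f(a)$ into a distribution $p$ on $\mathcal K_t$ in the same way. Let $U_t=\bigcup_aN_t(a)$. For $i\in U_t$, let $q_i=\sum_{a:\,i\in N_t(a)}p_a$ be the probability of observing arm $i$. Given $\gamma>0$, we require

$$f(a)+\gamma\sum_{i\in N_t(a)}\frac1{q_i}\le\langle p,f\rangle+2\gamma K\qquad\text{for all }a\in\mathcal K_t. \tag{5}$$

By first-order optimality, a maximizer of the concave function $\langle p,f\rangle+\gamma\sum_{i\in U_t}\log q_i$ satisfies (5) even with $\gamma K$ as the last term. The slack allows an approximate maximizer.

**Algorithm 1** NetBarrier

**Input:** a pair $(\beta,W)$ from (4). Set $\gamma=\sqrt{W/(KT)}$. In each round:

1. Compute $f(a)=\sum_{i\in N_t(a)}(\hat\mu_i+\sqrt\beta\,\sigma_i)$.
2. Draw $a_t$ from a distribution satisfying (5).
3. Update $\hat w_i$ and $V_i$ for $i\in S_t$.

The second algorithm avoids paying the full confidence radius. If we knew $a_j^*$, we could repair the estimates after round $j$ by pushing them toward the contexts of $N_j(a_j^*)$. Since we do not, we store a repair vector $z_{j,i}$ for each round and arm. We also keep a weight $g_{j,a}>0$ for each candidate $a\in\mathcal K_j$, and learn these weights from later payoffs. With a base vector $b_i$, the repaired estimate is

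$$\tilde w_i(g)=b_i+\eta\gamma\sum_j\ \sum_{a:\,i\in N_j(a)}g_{j,a}\,z_{j,i}, \tag{6}$$

where $j$ runs over the rounds stored so far. All updates to the estimates are affine, so (6) represents every possible sequence of best arms at once.

The parameters are

$$L=\log(eK),\quad \eta=\sqrt{\frac K{\kappa L}},\quad \lambda=(\kappa KL)^{1/4},\quad \gamma=\sqrt{\frac D{\eta T}},\quad \bar\sigma=\sqrt{\frac{KD}T},\quad \beta=\beta_{1/(mT)}.$$

They satisfy $\lambda^2=\kappa\eta L=K/\eta$. We write $\operatorname{clip}$ for truncation to $[-1,1]$.

**Algorithm 2** NetRepair

Start with $b_i=0$ for all $i$. In round $t$:

1. **Classify.** For $i\in U_t$, set $l_i=\operatorname{clip}(\hat\mu_i-\sqrt\beta\sigma_i)$ and $u_i=\operatorname{clip}(\hat\mu_i+\sqrt\beta\sigma_i)$. Let
$$I_t=\{i\in U_t:\ 4\eta L\sigma_i^2\le1,\ (u_i-l_i)^2\le4\kappa/m\}.$$

2. **Predict.** For $i\in I_t$, let $\hat y_i$ be the point of $[l_i,u_i]$ nearest to $x_i^\top\tilde w_i(g)$. For $i\in U_t\setminus I_t$, let $\hat y_i=u_i$.

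3. **Select.** Put
$$s_t(a)=\Big(\bar\sigma^2+\sum_{i\in N_t(a)}\sigma_i^2\Big)^{1/2},\qquad \xi_t(a)=\frac{18\lambda s_t(a)^2}{\bar\sigma}.$$
Draw $a_t$ from a distribution satisfying (5) for $f(a)=\sum_{i\in N_t(a)}\hat y_i+\xi_t(a)$.

4. **Reweight.** For $j<t$ and $a\in\mathcal K_j$, put $\nu_{j,a}=L/(3\lambda s_j(a))$ and
$$G_{j,a}=\eta\!\!\sum_{i\in N_j(a)\cap I_t\cap S_t}\!\!(x_i^\top z_{j,i})(y_i-\hat y_i),\qquad v_{j,a}=5\kappa\eta^2\!\!\sum_{i\in N_j(a)\cap I_t}\!\!q_i(x_i^\top z_{j,i})^2 .$$
Multiply $g_{j,a}$ by $\exp\big(\operatorname{clip}(\nu_{j,a}G_{j,a})-2\nu_{j,a}^2v_{j,a}\big)$. For $a\in\mathcal K_t$, create $g_{t,a}=\bar\sigma/(Ks_t(a))$.

5. **Repair.** For $i\in I_t$, set
$$b_i\leftarrow b_i-\eta q_i(x_i^\top b_i-\hat y_i+\gamma)V_i^{-1}x_i,$$
$$z_{j,i}\leftarrow z_{j,i}-\eta q_i(x_i^\top z_{j,i})V_i^{-1}x_i\quad(j<t),$$
and create $z_{t,i}=V_i^{-1}x_i$. For $i\notin I_t$, create $z_{t,i}=0$.

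6. **Regress.** For $i\in S_t$, use that arm's map (3) to set $b_i\leftarrow\Gamma(b_i,y_i)$ and $z_{j,i}\leftarrow\Gamma(z_{j,i},0)$ for all $j\le t$. Then update $\hat w_i$ and $V_i$.

## 5. REGRET ANALYSIS

### 5.1 Upper bounds

The first result sharpens the logarithmic factors in bounds obtainable by known methods.

**THEOREM 2.** *With the better of the two pairs in (4), NetBarrier satisfies*

$$\mathbb E\mathcal R_T\lesssim\sqrt{\min\{m(\alpha+\log(K/m)),\,K\}\;KDT}.$$

*If it instead takes $\beta=\beta_\delta$ and selects a maximizer of $f$, then $\mathcal R_T\le3\sqrt{\beta_\delta mKDT}$ with probability at least $1-\delta$.*

PROOF. The optimistic estimate $\hat\mu_i+\sqrt\beta\sigma_i$ lies between $\mu_i-o_i$ and $\mu_i+2\sqrt\beta\sigma_i+o_i$. Apply (5) at $a_t^*$ and use $o_i-\gamma/q_i\le q_io_i^2/(4\gamma)$. This gives

$$\mathbb E_tr_t\le2\gamma K+\sum_{i\in U_t}q_i\Big(\frac{o_i^2}{4\gamma}+2\sqrt\beta\sigma_i+o_i\Big).$$

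There are at most $mT$ observations. By Cauchy–Schwarz, Lemma 2 and Theorem 1,

$$\mathbb E\mathcal R_T\le2\gamma KT+\frac W{4\gamma}+2\sqrt{2\beta mKDT}+\sqrt{mTW}\le4\sqrt{KTW}+3\sqrt{\beta mKDT}.$$

Substituting (4) proves the first claim. For the second, on the event of Theorem 1 we have $r_t\le2\sqrt{\beta_\delta}\sum_{i\in S_t}\sigma_i$, and we sum in the same way. □

The next result is our main upper bound.

**THEOREM 3.** *Let $\chi=4\sqrt{\beta\eta L}+2\beta\sqrt{m/\kappa}\;\mathbf 1\{\kappa<m\}$. NetRepair satisfies*

$$\mathbb E\mathcal R_T\le59\,(\kappa KL)^{1/4}\sqrt{KDT}+2\chi KD+2 .$$

PROOF. Let $\tau$ be the first round in which some $i\in U_t$ has $\mu_i\notin[l_i,u_i]$, with $\tau=T+1$ if there is none. The event $\{t<\tau\}$ belongs to $\mathcal F_t$. By Theorem 1, $\mathbb P(\tau\le T)\le1/(mT)$, so the rounds $t\ge\tau$ contribute at most $2$ to the expected regret.

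Put $g^*_{j,a}=\mathbf 1\{a=a_j^*\}$. Let $\Psi_t$ and $\Psi_t^+$ be the values of

$$\sum_i\|\tilde w_i(g^*)-w_i\|_{V_i}^2$$

at the start of round $t$ and just after step 5. Both are $\mathcal F_t$-measurable. Step 6 replaces $\tilde w_i(g^*)$ by $\Gamma(\tilde w_i(g^*),y_i)$ for $i\in S_t$. Lemmas 1(a) and 2 therefore give

$$\mathbb E\sum_{t<\tau}(\Psi_t-\Psi_t^+)\le K\alpha+\mathbb E\sum_{t<\tau}(\Psi_{t+1}-\Psi_t^+)\le4KD. \tag{7}$$

*One round.* Fix $t<\tau$. For $i\in U_t$, put $e_i=\mu_i-\hat y_i$ and $k_i=\mathbf 1\{i\in N_t(a_t^*)\}-q_i$. Let $B=\sum_{i\in N_t(a_t^*)}1/q_i$. By (5),

$$\mathbb E_tr_t=\sum_ik_i\mu_i\le2\gamma K-\gamma B-\xi_t(a_t^*)+\langle p,\xi_t\rangle+\sum_ik_ie_i. \tag{8}$$

Suppose first that $i\notin I_t$. Since $u_i-l_i\le\min\{2,2\sqrt\beta\sigma_i\}$, failure of either condition in step 1 implies $u_i-l_i\le\chi\sigma_i^2$. Also $-(u_i-l_i)\le e_i\le0$. Hence

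$$k_ie_i\le\chi q_i\sigma_i^2. \tag{9}$$

Now let $i\in I_t$, and put $h_i=x_i^\top\tilde w_i(g^*)-\hat y_i$, evaluated at the start of the round. Step 5 adds $\omega_iV_i^{-1}x_i$ to $\tilde w_i(g^*)$, where $\omega_i=\eta(\gamma k_i-q_ih_i)$. The $i$-th term of the potential thus changes by

$$2\omega_i(h_i-e_i)+\omega_i^2\sigma_i^2 .$$

Using $\eta\sigma_i^2\le1/2$ and $q_i\le1$, we have

$$2\omega_ih_i\le\eta\Big(\frac{\gamma^2k_i^2}{q_i}-q_ih_i^2\Big),\qquad \omega_i^2\sigma_i^2\le\eta\Big(\frac{\gamma^2k_i^2}{q_i}+q_ih_i^2\Big).$$

Sum over $I_t$, divide by $2\eta\gamma$, and use $\sum_ik_i^2/q_i\le B+K$. We obtain

$$\sum_{i\in I_t}k_ie_i\le\frac{\Psi_t-\Psi_t^+}{2\eta\gamma}+\gamma(B+K)+\frac1\gamma\sum_{i\in I_t}q_ih_ie_i. \tag{10}$$

The prediction $\hat y_i$ is the projection of $x_i^\top\tilde w_i(g)$ onto an interval containing $\mu_i$. Therefore $(x_i^\top\tilde w_i(g)-\hat y_i)e_i\le0$, and by (6),

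$$\frac1\gamma\sum_{i\in I_t}q_ih_ie_i\le\frac1\gamma\sum_{i\in I_t}q_ie_i\,x_i^\top\big(\tilde w_i(g^*)-\tilde w_i(g)\big)=\sum_{j<t}\sum_a(g^*_{j,a}-g_{j,a})\,\mathbb E_tG_{j,a}.$$

Combining this with (8), (9) and (10) gives

$$\begin{aligned}\mathbb E_tr_t\le{}&3\gamma K+\langle p,\xi_t\rangle+\chi\sum_iq_i\sigma_i^2+\frac{\Psi_t-\Psi_t^+}{2\eta\gamma}\\&+\sum_{j<t}\sum_a(g^*_{j,a}-g_{j,a})\,\mathbb E_tG_{j,a}-\xi_t(a_t^*).\end{aligned} \tag{11}$$

*The weights.* We show that the second line of (11), summed over $t<\tau$, has nonpositive expectation. Fix $j$ and $a\in\mathcal K_j$, and condition on $\mathcal F_j$ with $j<\tau$. Abbreviate $\nu=\nu_{j,a}$, $s=s_j(a)$ and $g^*=g^*_{j,a}$. For $j<t<\tau$, let $g_t$ be the weight at the start of round $t$, and let $G_t,v_t$ be the quantities computed in step 4.

We have $\sum_{i\in I_t\cap S_t}e_i^2\le4\kappa$. Conditioning first on $a_t$, Cauchy–Schwarz and the covariance bound in (1) give $\mathbb E_tG_t^2\le v_t$.

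When it is created, $z_{j,i}$ has $V_i$-norm at most $\sigma_{i,j}$. For $i\in I_t$, step 5 lowers its squared norm by at least $\eta q_i(x_i^\top z_{j,i})^2$. Step 6 does not increase the norm, by Lemma 1(c). Hence $\sum_tv_t\le5\kappa\eta s^2$. For $i\in I_t$ we also have $(x_i^\top z_{j,i})^2\le\sigma_{i,j}^2/(4\eta L)$, so $v_t\le5\kappa\eta s^2/(4L)$. It follows that

$$\nu^2\sum_tv_t\le L,\qquad \nu^2v_t\le\tfrac14,\qquad|\nu\mathbb E_tG_t|\le\tfrac12 .$$

For every real $u$, we have $\exp(\operatorname{clip}u)\le1+u+u^2$ and $\operatorname{clip}u\ge u-u^2$. Therefore

$$\mathbb E_tg_{t+1}\le g_te^{-2\nu^2v_t}\big(1+\nu\mathbb E_tG_t+\nu^2v_t\big)\le g_t(1+\nu\mathbb E_tG_t),$$

$$\mathbb E_t\log g_{t+1}\ge\log g_t+\nu\mathbb E_tG_t-3\nu^2v_t .$$

Telescoping the nonnegative quantity $g_t-g^*\log g_t$, starting from $g_{j+1}=\bar\sigma/(Ks)$, gives

$$\mathbb E\Big[\sum_{j<t<\tau}(g^*-g_t)\mathbb E_tG_t\ \Big|\ \mathcal F_j\Big]\le\frac{3\lambda s}L\Big(\frac{\bar\sigma}{Ks}+g^*\Big(\log\frac{Ks}{\bar\sigma}+3L\Big)\Big).$$

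Sum over $a$ and write $s_*=s_j(a_j^*)\ge\bar\sigma$. The result is at most

$$3\lambda\bar\sigma+12\lambda s_*+3\lambda s_*^2/\bar\sigma\le\xi_j(a_j^*).$$

This is cancelled by the term $-\xi_j(a_j^*)$ that appears in (11) for round $j$.

*Summation.* By Lemma 2 and (7), the first line of (11) contributes at most

$$3\gamma KT+18\lambda\Big(T\bar\sigma+\frac{2KD}{\bar\sigma}\Big)+2\chi KD+\frac{2KD}{\eta\gamma}=59\lambda\sqrt{KDT}+2\chi KD.\qquad\square$$

### 5.2 Lower bounds

Call a static network *$m$-regular* if all arms are selectable, each $N(a)$ has exactly $m$ elements, and each arm lies in $N(a)$ for exactly $m$ values of $a$. The next lemma also lets the learner *pass*, earning and observing nothing. Symbols introduced in this subsection are local to it.

**LEMMA 3.** *There is a constant $C_0$ with the following property. Consider an $m$-regular network with $m\le K/2$, and an integer $1\le k\le d-1$. Suppose that*

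$$K\le2m^2k^2,\qquad T\ge m,\qquad n\ge C_0(k+\log K)^2.$$

*Then there is a random environment on this network, with independent standard normal noise, in which every learner satisfies*

$$\mathbb E\mathcal R_T\gtrsim K^{3/4}\sqrt{kT\log(n/k^2)}.$$

PROOF. We apply the Gaussian planting of [9] to a whole neighborhood. A potential based on log-traces lets us repeat it while the posterior precision grows by a large factor.

Let $\varepsilon=10^{-3}$, $\vartheta=\varepsilon^3/8$ and $\pi=C_1(k+\log K)$, where $C_1\ge80$ is a large constant. Take $C_0=4C_1^2$, and set

$$H=\frac14\log\frac n{k^2},\quad M=\Big\lceil\frac{kH\sqrt K}{20}\Big\rceil,\quad \ell=\Big\lfloor\frac TM\Big\rfloor,\quad \Delta=\sqrt{\frac{\vartheta K}\ell},\quad \varrho^2=\frac{\sqrt K}{4mk},\quad s^2=\frac{4\Delta^2}{\varepsilon m\sqrt K}.$$

Then $H\ge1$, $\varrho^2\le1/2$, and $M\le kH\sqrt K\le\sqrt{nK}\le T$. In particular $\ell\ge T/(2M)$. We also have

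$$s^2=\frac{(\Delta/m)^2}{\varepsilon\varrho^2k},\qquad m\ell s^2=\frac{\varepsilon^2\sqrt K}2. \tag{12}$$

*Construction.* Draw $\theta_i\sim\mathcal N(0,I_k/\pi)$ independently, and put $w_i=(\theta_i,1/2,0,\dots,0)$. We enforce the norm constraint on $w_i$ at the end. Play $M$ blocks of $\ell$ rounds, and use zero contexts in any remaining rounds.

At the start of a block, let $\mathcal G$ be generated by the learner's random seed and by the choices, payoffs and variables $J,Z_i$ (defined next) of earlier blocks. We maintain that, given $\mathcal G$, the $\theta_i$ are independent with laws $\mathcal N(\bar\theta_i,P_i^{-1})$.

Draw $J$ uniformly from $[K]$, and draw independent $Z_i'\sim\mathcal N(0,I_k)$. Define

$$Z_i=\begin{cases}\varrho P_i^{1/2}(\theta_i-\bar\theta_i)+\sqrt{1-\varrho^2}\,Z_i',&i\in N(J),\\ Z_i',&\text{otherwise.}\end{cases}$$

Given $\mathcal G$ and $J$, the $Z_i$ are independent standard normal vectors. Thus $J$ is still uniform given $\mathcal G$ and all the $Z_i$.

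Call arm $i$ *active* if

$$\operatorname{tr}P_i\le e^H\pi k,\qquad\|\bar\theta_i\|\le\tfrac12,\qquad\|Z_i\|^2\ge\varepsilon k,\qquad Z_i^\top P_iZ_i\le\operatorname{tr}P_i/\varepsilon. \tag{13}$$

Let $A$ be the set of active arms. Put $X_i=0$ for $i\notin A$, and

$$X_i=\frac{\Delta}{m\varrho}\,\frac{P_i^{1/2}Z_i}{\|Z_i\|^2}\qquad(i\in A).$$

Throughout the block, arm $i$ has context $(X_i,-2X_i^\top\bar\theta_i,0,\dots,0)$. Its mean payoff is $\mu_i=X_i^\top(\theta_i-\bar\theta_i)$.

Given $J$, all new data are linear Gaussian observations of individual $\theta_i$. The posterior therefore remains a product of Gaussians. If arm $i$ is observed $n_i$ times in the block, its precision becomes

$$(1-\varrho^2)^{-\mathbf 1\{i\in N(J)\}}P_i+n_iX_iX_i^\top. \tag{14}$$

*The contexts are admissible.* By (12) and (13), $\|X_i\|^2\le s^2\operatorname{tr}P_i/(\varepsilon^2k)$. Since $He^H\le e^{2H}=\sqrt n/k$, an active arm has

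$$\|X_i\|^2\le\frac{\sqrt Ke^H\pi}{2m\ell}\le\frac{kHe^H\pi}n\le\frac\pi{\sqrt n}\le\frac12 .$$

Together with $\|\bar\theta_i\|\le1/2$, this bounds the norm of the context by $1$.

*Most arms are active.* By (14) and $\sum_in_i\le m\ell$, one block increases $\sum_i\log(\operatorname{tr}P_i/(\pi k))$ by at most

$$2m\varrho^2+\frac{m\ell s^2}{\varepsilon^2k}=\frac{\sqrt K}k .$$

At the start of any block, this sum of nonnegative terms is at most $(M-1)\sqrt K/k\le HK/20$. So at most $K/20$ arms violate the first condition in (13).

The second condition fails with probability at most $4k/\pi\le1/20$, since $\mathbb E\|\bar\theta_i\|^2\le k/\pi$. The third fails with probability at most $\sqrt{e\varepsilon}$, by the Chernoff bound for $\chi_k^2$. The fourth fails with probability at most $\varepsilon$, by Markov's inequality. Hence $\mathbb E|A|\ge5K/6$.

*The planted neighborhood is hard to find.* Condition on $\mathcal G$ and the $Z_i$, and let $\mathbb P_j$ be the law given $J=j$. Put $s_i=\Delta/(m\varrho\|Z_i\|)\le s$ for $i\in A$, and $s_i=0$ otherwise. Under $\mathbb P_j$ there are independent standard normal variables $\zeta_i$ such that

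$$\mu_i=\begin{cases}\Delta/m+\sqrt{1-\varrho^2}\,s_i\zeta_i,&i\in N(j)\cap A,\\ s_i\zeta_i,&\text{otherwise.}\end{cases}$$

Let $\mathbb P_0$ use the same contexts, with $\mu_i=s_i\zeta_i$ for all $i$. Regard these as joint laws of $\zeta$ and the history of the block. The chain rule and $1-\sqrt{1-\varrho^2}\le\varrho^2$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\mathbb E_0\sum_t\sum_{i\in S_t\cap N(j)}\Big(\frac{\Delta^2}{m^2}+\varrho^4s^2\zeta_i^2\Big).$$

Since $\mathbb E\exp(\zeta_i^2/4)=\sqrt2$ and $\log K\le2mk$,

$$\mathbb E\max_a\sum_{i\in N(a)}\zeta_i^2\le4\log(K2^{m/2})\le10mk.$$

Each arm lies in $m$ neighborhoods, so by (12),

$$\frac1K\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\ell\Delta^2}K\Big(1+\frac5\varepsilon\Big)\le\frac{6\vartheta}\varepsilon .$$

Pinsker's inequality now gives, for every round $t$ of the block,

$$\frac1K\sum_j\mathbb E_j\frac{|S_t\cap N(j)|}m\le\frac mK+\sqrt{\frac{3\vartheta}\varepsilon}. \tag{15}$$

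The learner could also profit from the fluctuations $\mu_i-\mathbb E_j\mu_i$. Let $\phi_i$ be the posterior mean of this fluctuation under $\mathbb P_j$ just before round $t$. After $n_i'$ observations, a prior variance $v\le s^2$ has dropped by $v-v/(1+n_i'v)\le n_i's^4$. The law of total variance gives $\sum_i\mathbb E_j\phi_i^2\le m\ell s^4$. Thus

$$\mathbb E_j\sum_{i\in S_t}(\mu_i-\mathbb E_j\mu_i)=\mathbb E_j\sum_{i\in S_t}\phi_i\le ms^2\sqrt\ell=\frac{4\sqrt\vartheta}\varepsilon\Delta. \tag{16}$$

Finally, $K^{-1}\sum_j\mathbb E_j\mu_t(j)=\Delta|A|/K$. Combine this with (15) and (16), and remove the conditioning:

$$\mathbb E[\mu_t(J)-\mu_t(a_t)]\ge\Delta\Big(\frac56-\frac12-\sqrt{\frac{3\vartheta}\varepsilon}-\frac{4\sqrt\vartheta}\varepsilon\Big)\ge\frac\Delta4. \tag{17}$$

*Bounded parameters.* Let $E$ be the event that $\|\theta_i\|>1/2$ for some $i$. For $C_1$ large enough,

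$$\mathbb P(E)\le K2^{k/2}e^{-\pi/16}\le\frac{\varepsilon}{1280K}.$$

Also $\mathbb E(\mu_t(J)-\mu_t(a_t))^2\le4K(\Delta^2+ms^2)\le20K\Delta^2/\varepsilon$. By Cauchy–Schwarz, $E$ contributes at most $\Delta/8$ to (17).

On $E$, replace the environment by one with zero parameters and contexts. The environment is now always admissible, and

$$\mathbb E\mathcal R_T\ge\frac{M\ell\Delta}8\ge\frac18\sqrt{\frac{\vartheta KMT}2}\gtrsim K^{3/4}\sqrt{kHT}.\qquad\square$$

**THEOREM 4.** *Let $d\ge2$, $m\le K/2$ and $n\ge C(\log^2K+m/\kappa)$. Then, even on a static union of cliques,*

$$\mathcal R_T^*\gtrsim\sqrt{\min\{m\alpha,\sqrt{\kappa K}\}\;KDT}.$$

PROOF. For a small constant $c_0$, put

$$m_1=\Big\lfloor\frac m\kappa\Big\rfloor,\quad Q=\Big\lfloor\frac K{\kappa m_1}\Big\rfloor,\quad k=\min\{d-1,\lfloor c_0\sqrt n\rfloor\},\quad h=\min\{Q,2m_1k^2\},\quad r=\Big\lfloor\frac Qh\Big\rfloor .$$

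Consider $h\ge2$ disjoint cliques of size $m_1$. This is an $m_1$-regular network with $K_1=hm_1\le2m_1^2k^2$ arms. Give it the horizon $T_1=\lfloor T/r\rfloor$. Then

$$n_1=\frac{m_1T_1}{K_1}\ge\frac T{2Q}\ge\frac n4,\qquad T_1\ge n_1\ge m_1.$$

For $c_0$ small and $C$ large, Lemma 3 applies, $k\gtrsim\alpha$, and $k\log(n_1/k^2)\gtrsim D$.

Replace each arm by $\kappa$ copies that share its parameter, context and noise. The cliques now have at most $m$ arms, and (1) holds. The learner receives the same information as before, while its regret is multiplied by $\kappa$.

Take $r$ independent copies of the resulting problem, which use at most $K$ arms in total. Leave any unused arms isolated. Run the copies one after another, giving zero contexts to all arms outside the current copy. Selecting such an arm is equivalent to passing. The expected regret is therefore at least a constant times

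$$\kappa rK_1^{3/4}\sqrt{DT_1}\gtrsim\kappa K_1^{1/4}\sqrt{rK_1DT}\gtrsim\sqrt{\kappa\sqrt{K_1}\;KDT},$$

where we used $rK_1\ge K/(4\kappa)$. Since $K_1\ge\min\{K/(2\kappa),2m_1^2k^2\}$, we have $\kappa\sqrt{K_1}\gtrsim\min\{\sqrt{\kappa K},m\alpha\}$. □

### 5.3 The minimax rate

**THEOREM 5.** *Let $d\ge2$ and $m\le K/2$. Suppose either that $T\ge CK^2d^4$, or that $\kappa=m$ and $T\ge C(K/m)\log^2K$. Then*

$$\min\big\{m\alpha,\ \sqrt{\kappa K}\big\}\ \lesssim\ \frac{(\mathcal R_T^*)^2}{KDT}\ \lesssim\ \min\Big\{m\Big(\alpha+\log\frac Km\Big),\ \sqrt{\kappa K\log K},\ K\Big\}.$$

PROOF. Either hypothesis implies that of Theorem 4, which gives the lower bound. The upper bound follows from Theorems 2 and 3 once we check that $\chi KD\lesssim\lambda\sqrt{KDT}$.

Under the first hypothesis, $\chi\lesssim\beta\sqrt K$ and $\lambda^2\ge\sqrt K$, so it suffices that $\beta^2DK^{3/2}\lesssim T$. This holds because $\beta,D\lesssim d\log T$ and $d^3K^{3/2}\le T^{3/4}$.

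Under the second, $\chi=4\lambda\sqrt{\beta/m}$, so it suffices that $\beta D\lesssim n$. This holds because $D\le2\sqrt n$ and $\beta\lesssim\alpha+\log(Kn)\lesssim\sqrt n$. □

The two bounds on $\mathcal R_T^*$ always differ by a factor $O(\sqrt{\log K})$. The factor is $O((\log K)^{1/4})$ if $\alpha\ge\log(K/m)$. It is a universal constant if $\log(K/m)\le\alpha\le\sqrt{\kappa K}/m$, or if $\kappa$ is of order $K$.

## 6. PRACTICAL ISSUES

### 6.1 Dynamic network

The algorithms need $K$, $d$, $T$, $m$ and $\kappa$, and no knowledge of future networks. The choice $\kappa=m$ is always valid. Round $t$ of NetRepair takes $O(tK(d^2+m)+Kd^3)$ arithmetic operations, plus the approximate solution of one concave program in at most $K$ variables. Since Theorem 4 uses a static network, allowing the network to change costs no more than the logarithmic gap in Theorem 5.

### 6.2 Static network

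For independent noise, the lower bound does not depend on a specially chosen topology.

**COROLLARY 1.** *Let $d\ge2$, $\kappa=1$ and $T\ge CK^2d^4$. On every $m$-regular network with $\sqrt K/(d-1)\le m\le K/2$, the minimax regret lies between*

$$c\,K^{3/4}\sqrt{dT\log T}\qquad\text{and}\qquad C\,K^{3/4}(\log K)^{1/4}\sqrt{dT\log T}.$$

PROOF. Apply Lemma 3 with $k=d-1$, and the upper bound of Theorem 5. □

### 6.3 Neighborhood or group

Suppose that users form groups of size at most $\kappa$, with arbitrary dependence within a group and independence between groups. The noise covariance is then block diagonal, and each block has trace at most $\kappa$, so (1) holds. By Theorem 5, such correlation costs a factor of about $\kappa^{1/4}$ until the regret reaches the level $d\sqrt{mKT\log T}$.

With no restriction on neighborhoods or dependence, as in [6], take $m=\kappa=K$ in Theorem 2 and $m=\kappa=\lfloor K/2\rfloor$ in Theorem 4. For $d\ge2$ and $T\ge C(d^2+\log^2K)$, the minimax regret is then

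$$\Theta\Big(K\sqrt{dT\log(eT/d^2)}\Big).$$

## 7. CONCLUSION AND FUTURE WORK

We have determined the minimax regret of networked bandits with disjoint linear payoffs up to a power of $\log K$, and attained it in polynomial time. Over long horizons, confidence bounds are essentially optimal when $md\le\sqrt{\kappa K}$. Above this threshold, learning past repairs from later payoffs gives a polynomially smaller bound.

Several questions remain. We have not closed the logarithmic gap in Theorem 5. The guarantee for NetRepair holds in expectation, and we prove a high-probability bound only for the optimistic rule in Theorem 2. For $\kappa<m$, we have not determined the rate over short horizons. Finally, NetRepair stores vectors for every past round, and we have not tested it experimentally. It would be useful to obtain the same regret with memory independent of $T$.
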